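\documentclass{article}

\usepackage{latexsym,amsmath,amsfonts,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}

\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}

\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{ABNORMAL STRONG MINIMIZERS\\ OF ISOPERIMETRIC PROBLEMS ON TIME SCALES\\
AND THE WEIERSTRASS CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask on which compact time scales every strong local minimizer of a
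problem with $m$ integral constraints has one multiplier satisfying the
Euler-Lagrange equation and, at all dense points, the Weierstrass
condition. The answer depends on the number of constraints. We
characterize these time scales for $m$ inequality constraints, and
also those that allow any number of constraints of either type. For a
fixed number of constraints including equalities we give a necessary
and a sufficient divisibility condition, each of optimal order. On
$\{q^{-k}:k\geq0\}\cup\{0\}$ the rule holds for $m$ equality
constraints exactly when $q<1+1/m$, and for $m$ constraints including
an inequality exactly when $q\leq 1+1/m$.
\end{abstract}


\section{Introduction}

The theory of time scales treats differential and difference equations
by a single calculus, in which time runs through an arbitrary closed
set of real numbers \cite{BP,BP2}.

Variational problems entered this theory with the work of Bohner
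\cite{B} and of Hilscher and Zeidan \cite{HZ1} on weak minimizers.
Multiplier rules for weak minimizers were then obtained for
isoperimetric problems with one constraint \cite{FT}, with several
constraints \cite{MT:P}, and in the abnormal case \cite{AT}, as well as
for control problems \cite{HZ2}. Strong minimizers were introduced by
Malinowska and Torres \cite{MT}, who separated them from weak ones on
the time scale $\{1/k:k\in\N\}\cup\{0\}$. For the problem without
integral constraints, and assuming convexity at right-scattered
points, they obtained the Weierstrass condition at \emph{every} point.
General endpoint constraints are covered by the maximum principle of
Bourdin and Tr\'elat \cite{BT}, later extended to sampled-data and
state constrained problems \cite{BT2,BB}. There the maximization
condition is asserted at \emph{almost every} right-dense point. That
assertion is empty on a time scale of Lebesgue measure zero, such as
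the example of \cite{MT}, the Cantor set, or the time scale of the
$q$-calculus.

Here we ask whether the condition at every dense point survives the
addition of isoperimetric constraints. On a real interval it does,
with no normality assumption, by the theorem of McShane \cite{McS}. On
a time scale it can fail, even for the unique global minimizer of a
polynomial problem (Example~\ref{ex:poly}). In Section~\ref{sec:tsc} we
introduce the property that governs the answer. Roughly, a compact
time scale is $N$-divisible if near its dense points one finds $N$
disjoint sets whose measures have nearly any prescribed proportions.
The main result is in Section~\ref{sec:mr} (Theorem~\ref{main}). For
$m$ constraints, $e$ of which are equalities, $(m+1)$-divisibility is
necessary and $(m+e+1)$-divisibility is sufficient, and neither number
can be improved. We obtain exact criteria in three situations: for
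inequality constraints, for all $m$ simultaneously, and for integrands
analytic in the velocity on a monotone sequence with its limit.
Section~\ref{sec:ex} settles the $q$-calculus for all $q$, $m$ and $e$,
and carries the results over to optimal control problems with
unconstrained controls. For fixed $m\geq e\geq1$, a general time scale
and general integrands, we do not claim a single necessary and
sufficient condition.

The separation of a cone of needle variations is McShane's method; the
difficulty here is that the lengths of the needles cannot be chosen
freely. Our greedy choice of lengths goes back to Kakeya \cite{K}. Its
$d$-dimensional form, with the ratio $d/(d+1)$, appears in the work of
Schneider \cite{Sch} and Sidorov \cite{Sid}, and Schneider also
observed that connected sets gain one dimension. Equality constraints
are known to need special care in the approximate maximum principle
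for discrete approximations \cite[Section~6.4]{Mor}.


\section{Time Scales Calculus}
\label{sec:tsc}

We use the notation of \cite{BP,BP2}: $\sigma$ and $\rho$ are the jump
operators, $\mu(t)=\sigma(t)-t$ is the graininess, $x^\Delta$ is the
delta derivative, and $x^\sigma=x\circ\sigma$. The time scale $\T$ is
compact, with $t_0=\min\T<t_1=\max\T$. Intervals of time are
understood to be intersected with $\T$. As in \cite{HZ1}, $C_{prd}$
consists of the regulated functions that are continuous at all but
finitely many right-dense points, and $C^1_{prd}$ of their indefinite
delta integrals.

The \emph{delta measure} of a Borel set $S\subset[t_0,t_1)$ is denoted
by $|S|$ \cite[Chapter~5]{BP2}. Thus $|[c,d)|=d-c$ for $c\leq d$ in
$\T$, and $|\{t\}|=\mu(t)$. Finite unions of such intervals are called
\emph{elementary sets}. Their indicator functions belong to $C_{prd}$.
They form an algebra generating the Borel sets, so they approximate
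every Borel set in measure.

A \emph{side} of $\T$ is a symbol $\omega=a+$ with $a<t_1$ and
$\sigma(a)=a$, or a symbol $\omega=a-$ with $a>t_0$ and $\rho(a)=a$.
Its \emph{neighborhoods} are the nonempty intervals $[a,d)$ in the
first case and $[c,a)$ in the second, with $c,d\in\T$. A sequence of
sets \emph{shrinks to} $\omega$ if each neighborhood of $\omega$
contains all but finitely many of them. The one-sided limit of a
regulated function $u$ at $\omega$ is written $u(\omega)$.

\begin{df}
Let $\omega_1,\dots,\omega_N$ be sides, not necessarily distinct. A
vector $\theta\in[0,\infty)^N$ is \emph{attainable} at these sides if
there are positive numbers $s_\nu\to0$ and, for each $\nu$, pairwise
disjoint Borel sets $S_1^\nu,\dots,S_N^\nu$ such that
\begin{equation*}
S_j^\nu \text{ shrinks to }\omega_j,\qquad
|S_j^\nu|/s_\nu\to\theta_j\qquad(j=1,\dots,N).
\end{equation*}
The time scale is \emph{$N$-divisible} if every $\theta$ is attainable
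at every list of $N$ sides.
\end{df}

The sets may be taken elementary: approximate them with error
$o(s_\nu)$, intersect with shrinking neighborhoods, and remove the
overlaps. Rescaling and a diagonal argument show that the attainable
vectors form a closed cone. Every time scale is $1$-divisible, and
$(N+1)$-divisibility implies $N$-divisibility.

We also need a quantity that is easier to compute. Put
\begin{equation*}
M(U,r)=|\{t\in U:\mu(t)\leq r\}|,\qquad
\gamma(\omega)=\inf_U\ \liminf_{r\to0+}\frac{M(U,r)}{r},
\end{equation*}
where $U$ runs through the neighborhoods of $\omega$.

\begin{Example}
\label{ex:q}
Let $q>1$ and $\T_q=\{q^{-k}:k=0,1,\dots\}\cup\{0\}$. The only side is
$0+$, and $\mu(t)=(q-1)t$ for $t<1$. For small $t>0$ in $\T_q$ and
$\mu(t/q)\leq r<\mu(t)$ we have $M(U,r)=t$. Hence
$\gamma(0+)=1/(q-1)$.

Consider $m+1$ disjoint sets of positive measure, and let $\tau$ be the
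largest point of their union. One of them has measure at least
$(q-1)\tau$, and the others together have measure at most $\tau$. So if
$q>1+1/m$, then $(1,\dots,1)$ is not attainable and $\T_q$ is not
$(m+1)$-divisible.
\end{Example}

\begin{Lem}
\label{lem:all}
The time scale is $N$-divisible for all $N$ if and only if
\begin{equation}\label{all}
\limsup_{r\to0+}\ \min_{1\leq j\leq J}\frac{M(U_j,r)}{r}=\infty
\end{equation}
for every finite family $U_1,\dots,U_J$ of neighborhoods of sides.
\end{Lem}

\begin{proof}
Assume divisibility. List the side of each $U_j$ exactly $K$ times and
take $\theta=(1,\dots,1)$. For large $\nu$ the corresponding sets have
measures in $[s_\nu/2,2s_\nu]$, so $\mu\leq2s_\nu$ on them. Hence
$M(U_j,2s_\nu)\geq Ks_\nu/2$ for all $j$. As $K$ is arbitrary,
\eqref{all} follows.

Conversely, let $\omega_1,\dots,\omega_N$ and $\theta$ be given; we may
assume $\sum\theta_j\leq1$. Take neighborhoods $U_j$ of $\omega_j$ with
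$|U_j|<1/\nu$, and $r>0$ with $M(U_j,r)\geq s_\nu:=\nu r$ for all $j$.
If $\mu\leq r$ on a set $S$ and $0\leq y\leq|S|$, then some initial
segment of $S$ has measure in $[y-r,y]$. We can therefore choose, one
after another, disjoint sets $S_j^\nu\subset U_j\cap\{\mu\leq r\}$ with
$\theta_js_\nu-r\leq|S_j^\nu|\leq\theta_js_\nu$.
\end{proof}

\begin{Lem}
\label{lem:seq}
Let $0<\gamma<\infty$, and let $\omega^1,\dots,\omega^J$ be distinct
sides with $\gamma(\omega^j)\geq\gamma$. There are summable sequences
$(b_l^j)_{l\geq1}$ of positive numbers whose tails
$z_l^j=\sum_{k>l}b_k^j$ satisfy $z_l^j\geq\gamma b_l^j$ for $l\geq1$,
and such that each finite vector $(b_l^j)_{j\leq J,\,l\leq L}$ is
attainable, the entry $b_l^j$ being placed at $\omega^j$.
\end{Lem}

\begin{proof}
Let $0<\gamma_\nu<\gamma$ with $\gamma_\nu\to\gamma$, and put
$\xi=\gamma/(\gamma+1)$, $\xi_\nu=\gamma_\nu/(\gamma_\nu+1)$. We claim
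that each neighborhood $U$ of $\omega^j$ contains a nested family of
Borel sets whose measures meet $[\xi_\nu s,s]$ for all small $s>0$.

If the right-dense points of $U$ form a set of positive measure, take
its initial segments; their measures fill an interval starting at $0$.
Otherwise $U$ has infinitely many right-scattered points. Enumerate
them by decreasing graininess $\mu_1\geq\mu_2\geq\cdots$, and let $W_k$
consist of those with index greater than $k$. Since $M(U,r)\leq|W_k|$
for $r<\mu_k$, we have $|W_k|\geq\gamma_\nu\mu_k$ for large $k$. This
means $|W_k|\geq\xi_\nu|W_{k-1}|$, and the claim follows because
$|W_k|\to0$.

Apply the claim to disjoint neighborhoods of the $\omega^j$ of measure
less than $1/\nu$, and let $Z_\nu^j$ be the resulting sets of measures.
Choose $s_\nu<1/\nu$ so that each $Z_\nu^j$ meets $[\xi_\nu s,s]$ for
$0<s\leq\nu s_\nu$. The functions
$\operatorname{dist}(\cdot,Z_\nu^j/s_\nu)$ are $1$-Lipschitz and vanish
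at $0$, so along a subsequence they converge locally uniformly. The
zero set $Z^j$ of the limit is closed and meets $[\xi y,y]$ for every
$y>0$.

We drop the index $j$. Take $z_0>0$ in $Z$ and put
$z_l=\min(Z\cap[\xi z_{l-1},z_{l-1}])$. If $z_l=z_{l-1}$, then $Z$
meets $[\xi y,\xi z_{l-1})$ for every $0<y<z_{l-1}$, so
$\xi z_{l-1}\in Z$, a contradiction. Thus $(z_l)$ decreases strictly.
The minimality of $z_l$ then gives $z_{l+1}<\xi z_{l-1}$, so $z_l\to0$.
The numbers $b_l=z_{l-1}-z_l$ satisfy $z_l\geq\gamma b_l$. Finally,
choose members of the nested families with measures
$s_\nu(z_l+o(1))$, $0\leq l\leq L$. Their successive differences prove
attainability.
\end{proof}


\section{The Weierstrass Condition with Isoperimetric Constraints}
\label{sec:mr}

Fix integers $0\leq e\leq m$. Given
$f=(f_0,\dots,f_m):[t_0,t_1)\times\R^n\times\R^n\to\R^{m+1}$, put
\begin{equation*}
\LL[x]=(\LL_0[x],\dots,\LL_m[x])
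=\int_{t_0}^{t_1}f(t,x^\sigma(t),x^\Delta(t))\,\Delta t .
\end{equation*}
We study the problem
\begin{equation}\label{vp}
\begin{gathered}
\text{minimize}\quad\LL_0[x],\qquad x\in C^1_{prd},\quad
x(t_0)=\alpha,\quad x(t_1)=\beta,\\
\LL_i[x]\leq0\quad(1\leq i\leq m-e),\qquad
\LL_i[x]=0\quad(m-e<i\leq m).
\end{gathered}
\end{equation}
A function satisfying all these constraints is \emph{admissible}. Our
standing assumption is the following.
\begin{itemize}
\item[(A)] The interval $[t_0,t_1)$ splits into finitely many intervals
$[c,d)$, $c,d\in\T$. On each of them $f(t,x,v)$ is the restriction of a
function that is continuous, together with its derivatives in $x$ and
$v$, on $[c,d]\times\R^n\times\R^n$.
\end{itemize}
We call $f$ \emph{analytic in $v$} if these functions are real analytic
in $v$ for each $(t,x)$.

Following \cite{MT}, an admissible $\bar x$ is a \emph{strong local
minimizer} if it minimizes $\LL_0$ among the admissible $x$ for which
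$\|x-\bar x\|_0=\sup|x^\sigma-\bar x^\sigma|$ is sufficiently small.
Let $\mathcal H$ be the space of $h\in C^1_{prd}$ with
$h(t_0)=h(t_1)=0$, and put
\begin{equation*}
\delta\LL[h]=\int_{t_0}^{t_1}(f_xh^\sigma+f_vh^\Delta)\,\Delta t,
\qquad V=\delta\LL[\mathcal H]\subset\R^{m+1},
\end{equation*}
the derivatives being evaluated along $\bar x$. At a side $\omega=a\pm$
the vector of excess functions is
\begin{equation*}
E(\omega,p)=f(\omega,\bar x(a),p)-f(\omega,\bar x(a),r)
-f_v(\omega,\bar x(a),r)(p-r),\qquad r=\bar x^\Delta(\omega).
\end{equation*}

\begin{df}
\label{def:mult}
A \emph{Weierstrass multiplier} for an admissible $\bar x$ is a nonzero
$\lambda\in\R^{m+1}$ such that
\begin{itemize}
\item[(i)] $\lambda_i\geq0$ for $0\leq i\leq m-e$, and $\lambda_i=0$ if
$i\geq1$ and $\LL_i[\bar x]<0$;
\item[(ii)] $\lambda\cdot\delta\LL[h]=0$ for all $h\in\mathcal H$;
\item[(iii)] $\lambda\cdot E(\omega,p)\geq0$ for all sides $\omega$ and
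all $p\in\R^n$.
\end{itemize}
The time scale has \emph{property $W(m,e)$} if every strong local
minimizer of every problem \eqref{vp} has a Weierstrass multiplier.
\end{df}

Condition (ii) is the weak form of the Euler-Lagrange equation for
$\lambda\cdot f$. Condition (iii) is the Weierstrass condition at all
dense points, with one-sided derivatives at corners. A single
constraint can make it fail.

\begin{Example}
\label{ex:poly}
On $\T_q$, with $0<\eta<1$ and $v=x^\Delta$, consider the problem
\begin{equation*}
\begin{gathered}
\text{minimize}\quad\int_0^1\left[v^2(1-v^2)^2-\eta v^4\right]\Delta t,\\
\int_0^1v^3\,\Delta t=0,\qquad x(0)=x(1)=0 .
\end{gathered}
\end{equation*}
For $\bar x=0$ and $p=\pm1$, condition (iii) reads
$-\eta\lambda_0\pm\lambda_1\geq0$. Hence $\bar x$ has no Weierstrass
multiplier. We show that it is nevertheless the unique global
minimizer if $q>2$ and $\eta$ is small, depending on $q$.

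Let $x\neq0$ be admissible with nonpositive cost. Let $\Pi$ be the
probability measure proportional to $|v|^3\Delta t$, and put
$\varepsilon=\int|1-v^2|\,d\Pi$. The Cauchy-Schwarz inequality gives
$\int|v|^3|1-v^2|\Delta t\leq\sqrt\eta\int v^4\Delta t$. Since
$|v|\leq1+|1-v^2|$, we get $\varepsilon\leq\sqrt\eta(1+\varepsilon)$,
that is, $\varepsilon\leq\sqrt\eta/(1-\sqrt\eta)$. Fix $\delta\in(0,1)$
with
\begin{equation*}
c:=(q-1)\left(\frac{1-\delta}{1+\delta}\right)^{3/2}>1 .
\end{equation*}
The set $S=\{|1-v^2|\leq\delta\}$ has $\Pi(S)\geq1-\varepsilon/\delta$.
Its largest point $\tau$ satisfies
$\Pi(\{\tau\})\geq c\,\Pi(S\setminus\{\tau\})$. For small $\eta$ this
gives $\Pi(\{\tau\})>1/2$, which contradicts $\int v^3\Delta t=0$.

For $q=2$ the situation is different. Take $v=-1$ on $[0,\tau)$,
$v(\tau)=1$, and $v=0$ afterwards. Then $x$ is admissible, has cost
$-2\eta\tau$, and $\|x\|_0=\tau$. So $\bar x$ is not a strong local
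minimizer for any $\eta$.
\end{Example}

\begin{Th}[Weierstrass condition for isoperimetric problems on time scales]
\label{main}
Let $\T$ be a compact time scale and $0\leq e\leq m$.
\begin{itemize}
\item[(a)] If $\T$ is not $(m+1)$-divisible, then $W(m,e)$ fails. It
fails for the unique global minimizer of a problem with $n=1$ whose
integrands are polynomial in $v$ and independent of $x$.
\item[(b)] If $\T$ is $(m+e+1)$-divisible, then $W(m,e)$ holds.
\item[(c)] If $\gamma(\omega)\geq m$ and $\gamma(\omega)>e$ for every
side $\omega$, then $W(m,e)$ holds.
\item[(d)] If $\T$ has exactly one side and is $(m+1)$-divisible, then
every strong local minimizer of a problem \eqref{vp} with $f$ analytic
in $v$ has a Weierstrass multiplier.
\end{itemize}
\end{Th}

Together with Lemma~\ref{lem:all}, this gives three exact criteria.

\begin{Cor}
\label{cor}
Let $\T$ be a compact time scale.
\begin{itemize}
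\item[(i)] $W(m,0)$ holds if and only if $\T$ is $(m+1)$-divisible.
\item[(ii)] $W(m,e)$ holds for all $m$ and $e$ if and only if
\eqref{all} holds for every finite family of neighborhoods of sides.
\item[(iii)] If $\T$ has exactly one side, then $W(m,e)$ restricted to
integrands analytic in $v$ is equivalent to $(m+1)$-divisibility.
\end{itemize}
\end{Cor}

The proof uses three lemmas and standard facts of finite-dimensional
convexity \cite{HUL}. Besides separation and Carath\'eodory's theorem,
we use that the relative interior ($\ri$) of a sum of convex sets is
the sum of their relative interiors. We also use the Fenchel-Bunt
theorem: if $A\subset\R^k$, $k\geq1$, is compact and connected, then
each point of $\conv A$ is a convex combination of $k$ points of $A$.

In proving (b)--(d) we assume that $\LL_i[\bar x]=0$ for all $i\geq1$.
Indeed, the competitors $\bar x+h_\nu$ built in Lemma~\ref{lem:needle}
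have bounded derivatives and $\int|h_\nu^\Delta|\Delta t\to0$, so they
eventually satisfy any inactive constraint. Such constraints can
therefore be deleted and given the multiplier $0$. This lowers $m$ and
preserves the hypotheses.

Let $\pi:\R^{m+1}\to\R^e$ be the projection onto the last $e$
coordinates, and put
\begin{align*}
O&=\{y:\ \pi y=0,\ y_i\geq0\text{ for }0\leq i\leq m-e\},\\
O^-&=\{y:\ \pi y=0,\ y_i<0\text{ for }0\leq i\leq m-e\}.
\end{align*}
Let $Y=\R^e/\pi V$, and let $g(\omega,p)\in Y$ be the class of
$\pi E(\omega,p)$. The map $g(\omega,\cdot)$ is $C^1$ and vanishes at
$\bar x^\Delta(\omega)$. Hence, for any closed ball $B$ containing
that point,
\begin{equation}\label{span}
\operatorname{span}g(\omega,B)
=\sum_{p\in\operatorname{int}B}\ran g_p(\omega,p),
\end{equation}
because the same linear functionals annihilate both spaces.

\begin{Lem}
\label{lem:needle}
Let $\theta\in(0,\infty)^N$ be attainable at
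$\omega_1,\dots,\omega_N$, where $N=0$ is allowed. Suppose that
$p_1,\dots,p_N\in\R^n$ and $\zeta\in V$ satisfy
\begin{gather}
\Phi(p,\zeta):=\zeta+\sum_j\theta_jE(\omega_j,p_j)\in O^-,\label{desc}\\
\sum_j\ran g_p(\omega_j,p_j)=Y.\label{reg}
\end{gather}
Then $\bar x$ is not a strong local minimizer.
\end{Lem}

\begin{proof}
Take $s_\nu$ and elementary sets $S_j^\nu$ that attain $\theta$, and a
linear map $R:V\to\mathcal H$ with $\delta\LL\circ R$ the identity. For
$(p',\zeta')$ in a compact subset of $\R^{nN}\times V$, define
$k_\nu,h_\nu\in\mathcal H$ by
\begin{equation*}
k_\nu^\Delta=\sum_j\left(p_j'-\bar x^\Delta(\omega_j)\right)
\left(\mathbf 1_{S_j^\nu}-\frac{|S_j^\nu|}{t_1-t_0}\right),\qquad
h_\nu=k_\nu+R\left(s_\nu\zeta'-\delta\LL[k_\nu]\right).
\end{equation*}
Then $\delta\LL[h_\nu]=s_\nu\zeta'$. The following estimates are uniform
in $(p',\zeta')$ and in $t$ outside a null set. Since
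$\int|k_\nu^\Delta|\Delta t=O(s_\nu)$, we have $h_\nu=O(s_\nu)$.
Moreover, $h_\nu^\Delta=O(s_\nu)$ outside $\bigcup_jS_j^\nu$, and
$\bar x^\Delta+h_\nu^\Delta=p_j'+o(1)$ on $S_j^\nu$. By (A), the
remainder
\begin{equation*}
f(t,\bar x^\sigma+h_\nu^\sigma,\bar x^\Delta+h_\nu^\Delta)
-f(t,\bar x^\sigma,\bar x^\Delta)-f_xh_\nu^\sigma-f_vh_\nu^\Delta
\end{equation*}
is $o(s_\nu)$ outside $\bigcup_jS_j^\nu$ and equals
$E(\omega_j,p_j')+o(1)$ on $S_j^\nu$. Therefore the continuous maps
\begin{equation*}
\Phi_\nu(p',\zeta')=\left(\LL[\bar x+h_\nu]-\LL[\bar x]\right)/s_\nu
\end{equation*}
converge to $\Phi$ uniformly on compact sets.

By \eqref{reg}, the derivative of $\pi\Phi$ at $(p,\zeta)$ maps onto
$\R^e$. So on a small closed ball $B_0\subset\R^e$ centered at $0$ there
is a continuous map $\chi$ with $\pi\Phi(\chi(y))=y$ and
$\Phi_i(\chi(y))<0$ for $0\leq i\leq m-e$. For large $\nu$ the map
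$y\mapsto y-\pi\Phi_\nu(\chi(y))$ sends $B_0$ into itself. By Brouwer's
theorem it has a fixed point $y_\nu$, and $\Phi_\nu(\chi(y_\nu))\in O^-$
for large $\nu$. The corresponding functions $\bar x+h_\nu$ are
admissible, have smaller cost than $\bar x$, and converge uniformly to
$\bar x$.
\end{proof}

The next lemma provides condition \eqref{reg} when the lengths of the
needles are prescribed. It also keeps their number finite, as the
class $C^1_{prd}$ requires.

\begin{Lem}
\label{lem:exp}
Let $B$ be a closed ball containing $\bar x^\Delta(\omega)$. Write
$g=g(\omega,\cdot)$, $P=\conv g(B)$, $Y_0=\operatorname{span}P$ and
$k=\dim Y_0$. Let $(b_l)_{l\geq1}$ be positive and summable, with tails
$z_l=\sum_{l'>l}b_{l'}$ satisfying $z_l\geq kb_l$ for $l\geq1$. Then for
every $y\in z_0\ri P$ there are $L$ and $p_1,\dots,p_L\in B$ such that
\begin{equation*}
y=\sum_{l\leq L}b_lg(p_l),\qquad \sum_{l\leq L}\ran g_p(p_l)\supset Y_0 .
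\end{equation*}
\end{Lem}

\begin{proof}
We may assume $k\geq1$. By \eqref{span}, there are interior points
$p^1,\dots,p^k$ of $B$ with $\sum_i\ran g_p(p^i)=Y_0$. Reserve indices
$l_1<\dots<l_k$ so far apart that
$\sum_{i'>i}b_{l_{i'}}\leq b_{l_i}/k$ for each $i$. Since $0\in P$, the
set $\ri P$ is open in $Y_0$. We can thus take $l_1$ so large that
\begin{equation*}
y':=y-\sum_ib_{l_i}g(p^i)\in z'P,\qquad z':=z_0-\sum_ib_{l_i}.
\end{equation*}
Let $l$ be an unreserved index. The first reserved index $l_i>l$, if
there is one, satisfies $b_{l_i}\leq z_{l_i-1}/(k+1)\leq z_l/(k+1)$.
So the reserved terms after $l$ add up to at most $z_l/k$. The
unreserved terms after $l$ therefore add up to at least
$(1-1/k)z_l\geq(k-1)b_l$.

By the Fenchel-Bunt theorem, $y'=\sum_{i=1}^k\theta_ig(\tilde p_i)$ with
$\tilde p_i\in B$, $\theta_i\geq0$ and $\sum\theta_i=z'$. Run through the
unreserved indices in increasing order. At index $l$, subtract $b_l$
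from a largest of the current weights $\theta_i$, and put
$p_l=\tilde p_i$. Before this step the weights add up to at least
$kb_l$, so they remain nonnegative. Their sum tends to zero. With
$p_{l_i}=p^i$ we obtain $y=\sum_{l\geq1}b_lg(p_l)$.

Near the chosen points, the map
$(p^1,\dots,p^k)\mapsto\sum_ib_{l_i}g(p^i)$ is a submersion into $Y_0$.
For large $L$ the terms with $l>L$ can therefore be dropped and
compensated by a small change of the $p^i$. Such a change preserves
the rank condition.
\end{proof}

Our counterexamples come from one family of \emph{test problems}, with
$n=1$ and $\alpha=\beta=0$. Call the numbers $0,1,\dots,m+1$
\emph{nodes}. For $0\leq i\leq m$ let $\varphi_i$ be a smooth function
that equals $1$ at the node $i+1$, vanishes at the other nodes, and
has zero derivative at all nodes. Let $\omega_i$ be a side, and let
$w_i\geq0$ be a function of $t$, piecewise continuous as in (A), with
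$w_i(\omega_i)>0$. For constants $C,\eta>0$ put
\begin{gather*}
\psi(v)=C\prod_{l=0}^{m+1}(v-l)^2,\qquad
D=\int_{t_0}^{t_1}\psi(x^\Delta)\,\Delta t,\qquad
X_i=\int_{t_0}^{t_1}w_i\,\varphi_i(x^\Delta)\,\Delta t,\\
\LL_0=D+\sum_{i=1}^m(X_i-X_0)-\eta X_0,\qquad
\LL_i=X_0-X_i\quad(1\leq i\leq m).
\end{gather*}
We write $I_i$ for the real interval $(i+\frac12,i+\frac32)$.

\begin{Lem}
\label{lem:test}
In a test problem, $\bar x=0$ has no Weierstrass multiplier. If it is
not the unique global minimizer, then some admissible $x$ satisfies
\begin{equation}\label{test}
X_0>0,\qquad D+\sum_{i=1}^m|X_i-X_0|\leq\eta X_0 .
\end{equation}
\end{Lem}

\begin{proof}
Both $f$ and $f_v$ vanish at $v=0$. Condition (iii) at $(\omega_i,i+1)$
gives $\lambda_0-\lambda_i\geq0$ for $i\geq1$. At $(\omega_0,1)$ it gives
$\eta\lambda_0+\sum_{i\geq1}(\lambda_0-\lambda_i)\leq0$. Since
$\lambda_0\geq0$, we get $\lambda=0$.

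Let $x\neq0$ be admissible with $\LL_0[x]\leq0$. The constraints give
$X_i\geq X_0$, and the second inequality in \eqref{test} follows. In
particular $X_0\geq0$. If $X_0=0$, then $D=0$, so $x^\Delta\geq0$ almost
everywhere. The boundary conditions would then force $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) The attainable vectors form a closed cone, so some
$\theta\in(0,1]^{m+1}$ is not attainable at some sides
$\omega_0,\dots,\omega_m$. Hence there are neighborhoods $U_i$ of
$\omega_i$ and $\eta>0$ such that no $s>0$ and no disjoint Borel sets
$S_i\subset U_i$ satisfy
\begin{equation}\label{no}
\big||S_i|-\theta_is\big|\leq\eta s\qquad(0\leq i\leq m).
\end{equation}
Take the test problem with $w_i=\mathbf 1_{U_i}/\theta_i$, and let
$\varphi_i$ be the Hermite interpolation polynomials of degree at most
$2m+3$. The function $\varphi_i-\mathbf 1_{I_i}$ vanishes to second
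order at each node, and $\psi$ has degree $2m+4$. So for large $C$ we
have $|\varphi_i-\mathbf 1_{I_i}|\leq\psi$ on $\R$. If $x$ satisfies
\eqref{test}, then the disjoint sets
$S_i=\{t\in U_i:x^\Delta(t)\in I_i\}$ satisfy
$\big||S_i|-\theta_iX_i\big|\leq D$. This yields \eqref{no} with $s=X_0$,
which is impossible. Lemma~\ref{lem:test} now proves (a).

\medskip

For the other parts, suppose that the admissible function $\bar x$ has
no Weierstrass multiplier. We verify the hypotheses of
Lemma~\ref{lem:needle}. A nonzero functional that is nonnegative on the
convex cone below would be a multiplier, so
\begin{equation}\label{cone}
V+O+\cone\{E(\omega,p):\omega\text{ a side},\ p\in\R^n\}=\R^{m+1}.
\end{equation}
In particular, the vectors $g(\omega,p)$ positively span $Y$. Fix
$y\in O^-$, and note that $y-O\subset O^-$.

\medskip

(b) By \eqref{span}, there are $N'\leq\dim Y\leq e$ pairs
$(\omega_j,p_j)$ satisfying \eqref{reg}. Give them the weights
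$\theta_j=1$. By \eqref{cone} and Carath\'eodory's theorem for cones,
\begin{equation*}
y-\sum_{j\leq N'}E(\omega_j,p_j)
=\zeta+o+\sum_{N'<j\leq N}\theta_jE(\omega_j,p_j)
\end{equation*}
with $\zeta\in V$, $o\in O$, $\theta_j>0$ and $N-N'\leq m+1$. This gives
\eqref{desc}. The vector $\theta$ is attainable because $N\leq m+e+1$.

\medskip

(c) If there are no sides, (b) applies. Otherwise choose distinct sides
$\omega^1,\dots,\omega^J$ and a closed ball $B$ containing all the
$\bar x^\Delta(\omega^j)$, such that \eqref{cone} holds with these sides
and with $p\in B$. To do so it suffices to represent the coordinate
vectors and their negatives. Put $P_j=\conv g(\omega^j,B)$. Then
$0\in P_j$, and no nonzero functional on $Y$ is nonnegative on all the
$P_j$. Apply Lemma~\ref{lem:seq} with $\gamma=m$ if $e<m$, and with some
$\gamma>m$ if $e=m$.

\emph{Step 1.} There are $\zeta\in V$, points $p_{ji}\in B$ and weights
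$\theta_{ji}>0$, for $1\leq j\leq J$ and $0\leq i\leq m$, such that
\begin{equation}\label{start}
y_*:=\zeta+\sum_{j,i}\theta_{ji}E(\omega^j,p_{ji})\in O^-,\qquad
\sum_i\theta_{ji}=z_0^j .
\end{equation}
Indeed, Carath\'eodory's theorem gives the first relation with at most
$m+1$ terms in all, and we may multiply it by any positive number. If
one side $\omega^j$ carries $m+1$ terms, scale their total weight to
$z_0^j$. Otherwise scale so that the total weight at each $\omega^j$ is
less than $z_0^j$. Fill the remaining places with
$p_{ji}=\bar x^\Delta(\omega^j)$, where $E$ vanishes, and give them the
missing weight.

If $e<m$ we make a further adjustment for each $j$. Fixing
$\sum_i\theta_{ji}$ and $\sum_i\theta_{ji}\pi E(\omega^j,p_{ji})$ imposes
$e+1\leq m$ linear equations on $m+1$ weights, so the weights can move
along a line. Since their sum is constant, some difference
$\theta_{ji}-\theta_{ji'}$ is not. A small move preserves \eqref{start}
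and puts this difference outside the countable additive group
generated by the $b_l^j$.

\emph{Step 2.} For each $j$, and for $l=1,2,\dots$ in turn, subtract
$b_l^j$ from a largest of the current weights $\theta_{ji}$ and put
$p_l^j=p_{ji}$. Before this step the weights add up to
$z_{l-1}^j\geq(\gamma+1)b_l^j$, so the largest is at least $b_l^j$.
Equality would require that $\gamma=m$ and that all current weights be
equal, which Step~1 excludes. After $L$ steps we are therefore left
with positive weights $\theta_{ji}^L$ of sum $z_L^j$.

We claim that
\begin{equation*}
y_L:=\sum_{j,i}\theta_{ji}^L\,g(\omega^j,p_{ji})
\in\operatorname{int}\sum_jz_L^jP_j .
\end{equation*}
If not, a nonzero functional $\ell$ on $Y$ attains its minimum over this
sum at $y_L$. As the weights are positive,
$\ell(g(\omega^j,p_{ji}))=\min_{P_j}\ell$ for all $j$ and $i$. Then
\eqref{start} gives $\sum_jz_0^j\min_{P_j}\ell=0$. Each minimum is
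nonpositive, so all of them vanish. Thus $\ell\geq0$ on every $P_j$, a
contradiction. Consequently $y_L=\sum_jy^j$ with $y^j\in z_L^j\ri P_j$.

\emph{Step 3.} Since $\gamma\geq e\geq\dim Y$, Lemma~\ref{lem:exp}
applies to $y^j$ and $(b_l^j)_{l>L}$. It gives finitely many further
points $p_l^j\in B$, $l>L$, with $\sum_{l>L}b_l^jg(\omega^j,p_l^j)=y^j$.
The pairs $(\omega^j,p_l^j)$ satisfy \eqref{reg}, because the $P_j$ span
$Y$. Consider the finite sum
\begin{equation*}
y_*'=\zeta+\sum_{j,l}b_l^jE(\omega^j,p_l^j).
\end{equation*}
By construction $\pi y_*'\in\pi V$ and
$|y_*'-y_*|\leq C_1\sum_jz_L^j$, where $C_1$ does not depend on $L$.
Since $\pi y_*=0$, a change of $\zeta$ of order $\sum_jz_L^j$ makes
$\pi y_*'=0$. For large $L$ we then have $y_*'\in O^-$, which is
\eqref{desc}. The weights $b_l^j$ are attainable by
Lemma~\ref{lem:seq}.

\medskip

(d) We omit the side from the notation and put $k=\dim Y\leq m$. If
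$k=0$, the proof of (b) uses at most $m+1$ needles. Let $k\geq1$.
Consider two properties of a $k$-tuple $(p_1,\dots,p_k)$: the $g(p_j)$
form a basis of $Y$, and \eqref{reg} holds. Each property holds for
some tuple, and it fails only on the zero set of a real analytic
function (a sum of squares of minors). Hence both hold almost
everywhere. There is thus a countable dense set $Q\subset\R^n$ any $k$
distinct points of which have both properties. Almost every sequence
of independent Gaussian points is an example.

A dense convex subset of $\R^{m+1}$ is the whole space, so \eqref{cone}
remains true with $p\in Q$. This gives \eqref{desc} with $N\leq m+1$
distinct points $p_j\in Q$ and positive weights. If $N>0$, the relation
$\sum\theta_jg(p_j)=0$ forces $N>k$, and \eqref{reg} follows.

If $N=0$, then $\zeta\in V\cap O^-$. Since $g(Q)$ positively spans $Y$,
we have $0\in\conv g(Q)$. Hence there is a nonempty relation
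$\sum\theta_jg(p_j)=0$ with positive weights and at most $k+1\leq m+1$
distinct points of $Q$. As before, \eqref{reg} holds. Choose
$\zeta'\in V$ with $\pi(\zeta'+\sum\theta_jE(p_j))=0$. Adding a large
multiple of $\zeta$ to $\zeta'$ gives \eqref{desc}. In both cases the
weights are attainable, and the proof is complete.
\end{proof}

\begin{Remark}
In the proof of (b), Carath\'eodory's theorem may be applied in
$\R^{m+1}/V$. For a given $\bar x$ it is therefore enough that $\T$ be
$N$-divisible with $N=\operatorname{codim}V+\dim Y$. If $e=m$ and
$\bar x$ is \emph{normal}, that is, $\pi V=\R^m$, then $N\leq1$. So for
equality constraints only abnormal minimizers can lack a Weierstrass
multiplier. For $m=0$ we recover the conclusion of \cite{MT} at dense
points.
\end{Remark}

\begin{Remark}
\label{rem:loc}
If the hypothesis of (b) or (c) is imposed only on some set of sides,
the same proof gives a multiplier satisfying condition (iii) of
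Definition~\ref{def:mult} on that set. In particular, on \emph{every}
compact time scale one multiplier serves all sides with
$\gamma(\omega)>m$. These include the sides all of whose neighborhoods
have positive Lebesgue measure, and hence $a+$ for almost every
right-dense point $a$.
\end{Remark}

To show that the theorem is sharp we use \emph{flat} test problems. In
these, $\eta=1/2$, and $\varphi_i$ has values in $[0,1]$, equals $1$ near
$i+1$, and has compact support in $I_i$. The constant $C$ is so large
that $\psi(v)\geq1$ whenever $0<\varphi_i(v)<1$ for some $i$.

\begin{Prop}
\label{sharp}
For all $m\geq1$ and $0\leq e\leq m$ there is an $(m+e)$-divisible time
scale with exactly one side on which $W(m,e)$ fails.
\end{Prop}

\begin{proof}
Put $N=m+e$. Choose a dense sequence $(c_\nu)$ in $(0,1)^N$ such that
the $2^N$ subset sums of the entries of each $c_\nu$ are distinct. Given
$s_\nu>0$, let $d_\nu$ be the least distance between two subset sums of
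$s_\nu c_\nu$. Every entry of $s_\nu c_\nu$ is at least $d_\nu$. Let
$s_\nu$ decrease so fast that
\begin{equation*}
\varepsilon_\nu:=N\sum_{\nu'>\nu}s_{\nu'}<d_\nu/4 .
\end{equation*}
Let $\T$ consist of $0$ and a sequence decreasing to $0$ whose
successive differences are the entries of $s_1c_1,s_2c_2,\dots$. The
right-scattered points come in blocks of $N$, and the measures of the
points of block $\nu$ form the vector $s_\nu c_\nu$. Hence $\T$ is
$N$-divisible.

Take a flat test problem with $w_i=1$, and suppose that an admissible
$x$ satisfies \eqref{test}. Let $\nu$ be the first block on which some
$\varphi_i(x^\Delta)$ is not identically zero. Then $X_i\geq d_\nu$ for
some $i$, or $D\geq d_\nu$. In either case \eqref{test} gives
$X_0\geq2d_\nu/3>2\varepsilon_\nu$. It follows that
$X_i\geq X_0>D+\varepsilon_\nu$ for every $i$. So for every $i$ the block
contains a point where $\varphi_i(x^\Delta)=1$. These $m+1$ points are
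distinct, which is already impossible if $e=0$.

If $e\geq1$, the block has $e-1$ other points, and at each of them at
most one $\varphi_i(x^\Delta)$ is nonzero. So among the $e+1$ indices
$0,m-e+1,\dots,m$ there are two, $i$ and $i'$, for which these
functions take only the values $0$ and $1$ on the block. The block
contributes different subset sums to $X_i$ and $X_{i'}$. Hence
$|X_i-X_{i'}|\geq d_\nu-\varepsilon_\nu>0$, contrary to the equality
constraints. Lemma~\ref{lem:test} completes the proof.
\end{proof}


\section{Special Cases}
\label{sec:ex}

If $\T$ is a real interval, then $\gamma(\omega)=\infty$ at every side,
and Theorem~\ref{main}(c) is McShane's rule for isoperimetric problems.
If $\T$ is a bounded interval of $\mathbb Z$, there are no sides, and
the theorem reduces to the Fritz John multiplier rule.

\medskip

Let $\T=\{1/k:k\in\N\}\cup\{0\}$. Then $M(U,r)$ is of order $\sqrt r$.
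In the middle-third Cantor set, each neighborhood of a side contains a
similar copy of the whole set, so $M(U,r)\geq c\,r^{1-\log2/\log3}$ for
some $c>0$ and all small $r$. In both cases $\gamma(\omega)=\infty$, and
$W(m,e)$ holds for all $m$ and $e$.

\medskip

Let $\T$ consist of a strictly monotone convergent sequence and its
limit. For small $r$ we have $M(U,r)=M([t_0,t_1),r)$. Summing over dyadic
ranges shows that this is $O(r)$ exactly when
\begin{equation*}
\sup_{r>0}\ \#\{t\in\T:r/2<\mu(t)\leq r\}<\infty .
\end{equation*}
By Corollary~\ref{cor}(ii), this lacunarity condition holds if and only
if $W(m,e)$ fails for some $m$ and $e$. For the $q$-calculus we can say
exactly for which.

\begin{Th}
\label{th:q}
Let $q>1$, $m\geq1$ and $0\leq e\leq m$. The time scale $\T_q$ has
property $W(m,e)$ if and only if
\begin{equation*}
q<1+\frac1m,\qquad\text{or}\qquad q=1+\frac1m\ \text{ and }\ e<m .
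\end{equation*}
For integrands analytic in $v$, the property holds if and only if
$q\leq1+1/m$.
\end{Th}

\begin{proof}
By Example~\ref{ex:q} and Theorem~\ref{main}(c), the displayed condition
is sufficient. If $q>1+1/m$, the same example and Theorem~\ref{main}(a)
give a counterexample that is polynomial in $v$. If $q\leq1+1/m$, then
$W(m,0)$ holds, so $\T_q$ is $(m+1)$-divisible. Theorem~\ref{main}(d)
then covers analytic integrands.

It remains to disprove $W(m,m)$ for $q=1+1/m$. Take a flat test problem
with $w_i(t)=1+t$, and suppose that an admissible $x$ satisfies
\eqref{test}. Then $X_0=\dots=X_m>0$. Let $\tau>0$ be the largest point
of $[0,1)$ at which some $\varphi_i(x^\Delta)$ is positive. Since
$\sum_i\varphi_i\leq1$ and $\tau=m\mu(\tau)$,
\begin{equation*}
(m+1)X_0\leq\int_0^{\sigma(\tau)}(1+t)\,\Delta t
<(m+1)(1+\tau)\mu(\tau).
\end{equation*}
Thus $X_i<(1+\tau)\mu(\tau)$ for all $i$, so no $\varphi_i(x^\Delta(\tau))$
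equals $1$. One of these values then lies strictly between $0$ and $1$,
and $D\geq\mu(\tau)>X_0/2$. This contradicts \eqref{test}, and
Lemma~\ref{lem:test} applies.
\end{proof}

For $1+1/(m+1)<q<1+1/m$, the time scale $\T_q$ has property $W(m,e)$ but
is not $(m+2)$-divisible. So the number $m+1$ in Theorem~\ref{main}(a)
is optimal, just as $m+e+1$ in (b) is optimal by
Proposition~\ref{sharp}.

\medskip

Finally, consider the optimal control problem
\begin{equation}\label{ocp}
\begin{gathered}
\text{minimize}\quad G_0(x(t_1)),\qquad
x^\Delta=F(t,x,u),\quad x(t_0)=\alpha,\quad u\in C_{prd},\\
G_i(x(t_1))\leq0\quad(1\leq i\leq m-e),\qquad
G_i(x(t_1))=0\quad(m-e<i\leq m).
\end{gathered}
\end{equation}
Here $G=(G_0,\dots,G_m)$ is $C^1$, the map $F$ satisfies (A) with $u$ in
place of $v$, and the values of $u$ range over a whole Euclidean space.
Strong local minimality again refers to $\|x-\bar x\|_0$. For an
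admissible pair $(\bar x,\bar u)$, let $\Psi$ solve
\begin{equation*}
\Psi(t)=G'(\bar x(t_1))+\int_t^{t_1}\Psi^\sigma F_x\,\Delta s ;
\end{equation*}
the solution is obtained by successive approximation. Redefine
\begin{gather*}
V=\left\{\int_{t_0}^{t_1}\Psi^\sigma F_uh\,\Delta t:h\in C_{prd}\right\},\\
E(\omega,p)=\Psi(a)\left[F(\omega,\bar x(a),p)
-F(\omega,\bar x(a),\bar u(\omega))\right].
\end{gather*}
A Weierstrass multiplier is defined as before, with $G(\bar x(t_1))$ in
place of $\LL[\bar x]$ and with (ii) read as $\lambda\perp V$. Thus the
Hamiltonian $\lambda\cdot\Psi^\sigma F$ is stationary in $u$ almost
everywhere and is minimized by $\bar u$ at \emph{every} side.

\begin{Th}
Theorem~\ref{main}(b)--(d), Corollary~\ref{cor}, Remark~\ref{rem:loc},
Proposition~\ref{sharp} and Theorem~\ref{th:q} remain true with the
problems \eqref{ocp} in place of \eqref{vp}.
\end{Th}

\begin{proof}
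For the positive statements, only the construction of $\Phi_\nu$ in
Lemma~\ref{lem:needle} depends on the form of the problem. Let $R$ be a
linear right inverse of the map defining $V$, and put
\begin{equation*}
u_\nu=\bar u+\sum_j\left(p_j'-\bar u(\omega_j)\right)\mathbf 1_{S_j^\nu}
+s_\nu R\zeta' .
\end{equation*}
These controls are bounded and $\int|u_\nu-\bar u|\Delta t=O(s_\nu)$,
uniformly for $(p',\zeta')$ in a compact set. By Gronwall's inequality,
for large $\nu$ the trajectories $x_\nu$ exist on $\T$, depend
continuously on $(p',\zeta')$, and satisfy $x_\nu-\bar x=O(s_\nu)$. The
product rule applied to $\Psi(x_\nu-\bar x)$ gives
\begin{multline*}
G(x_\nu(t_1))-G(\bar x(t_1))\\
=\int_{t_0}^{t_1}\Psi^\sigma\left[F(t,x_\nu,u_\nu)-F(t,\bar x,\bar u)
-F_x(x_\nu-\bar x)\right]\Delta t+o(s_\nu).
\end{multline*}
The integrand equals $E(\omega_j,p_j')+o(1)$ on $S_j^\nu$ and
$s_\nu\Psi^\sigma F_uR\zeta'+o(s_\nu)$ elsewhere. Hence the increment is
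$s_\nu\Phi(p',\zeta')+o(s_\nu)$, as required.

For the negative statements, write a test problem as $x^\Delta=f(t,u)$,
$x(t_0)=0$, $G(x)=x$. For $\bar u=0$ the excess vectors are unchanged, so
there is no multiplier. An admissible control of negative cost would
satisfy \eqref{test}, with $u$ in place of $x^\Delta$. Our arguments
excluding \eqref{test} did not use the boundary conditions of
\eqref{vp}. So $\bar u=0$ is a global minimizer in each counterexample.
\end{proof}


\begin{thebibliography}{99}

\bibitem{AT}
R. Almeida and D. F. M. Torres,
Isoperimetric problems on time scales with nabla derivatives,
J. Vib. Control 15 (2009), 951--958.

\bibitem{BB}
P. Bettiol and L. Bourdin,
Pontryagin maximum principle for state constrained optimal sampled-data
control problems on time scales,
ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{B}
M. Bohner,
Calculus of variations on time scales,
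Dynam. Systems Appl. 13 (2004), 339--349.

\bibitem{BP}
M. Bohner and A. Peterson,
\emph{Dynamic Equations on Time Scales},
Birkh\"auser, Boston, 2001.

\bibitem{BP2}
M. Bohner and A. Peterson (eds.),
\emph{Advances in Dynamic Equations on Time Scales},
Birkh\"auser, Boston, 2003.

\bibitem{BT}
L. Bourdin and E. Tr\'elat,
Pontryagin maximum principle for finite dimensional nonlinear optimal
control problems on time scales,
SIAM J. Control Optim. 51 (2013), 3781--3813.

\bibitem{BT2}
L. Bourdin and E. Tr\'elat,
Optimal sampled-data control, and generalizations on time scales,
Math. Control Relat. Fields 6 (2016), 53--94.

\bibitem{FT}
R. A. C. Ferreira and D. F. M. Torres,
Isoperimetric problems of the calculus of variations on time scales,
arXiv:0805.0278.

\bibitem{HZ1}
R. Hilscher and V. Zeidan,
Calculus of variations on time scales: weak local piecewise $C^1_{rd}$
solutions with variable endpoints,
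J. Math. Anal. Appl. 289 (2004), 143--166.

\bibitem{HZ2}
R. Hilscher and V. Zeidan,
Weak maximum principle and accessory problem for control problems on
time scales,
Nonlinear Anal. 70 (2009), 3209--3226.

\bibitem{HUL}
J.-B. Hiriart-Urruty and C. Lemar\'echal,
\emph{Fundamentals of Convex Analysis},
Springer, Berlin, 2001.

\bibitem{K}
S. Kakeya,
On the partial sums of an infinite series,
T\^ohoku Sci. Rep. 3 (1914), 159--164.

\bibitem{MT:P}
A. B. Malinowska and D. F. M. Torres,
Necessary and sufficient conditions for local Pareto optimality on time
scales,
J. Math. Sci. 161 (2009), 803--810.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres,
Strong minimizers of the calculus of variations on time scales and the
Weierstrass condition,
Proc. Est. Acad. Sci. 58 (2009), 205--212; arXiv:0905.1870.

\bibitem{McS}
E. J. McShane,
On multipliers for Lagrange problems,
Amer. J. Math. 61 (1939), 809--819.

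\bibitem{Mor}
B. S. Mordukhovich,
\emph{Variational Analysis and Generalized Differentiation II:
Applications},
Springer, Berlin, 2006.

\bibitem{Sch}
R. Schneider,
A measure of convexity for compact sets,
Pacific J. Math. 58 (1975), 617--625.

\bibitem{Sid}
N. Sidorov,
Combinatorics of linear iterated function systems with overlaps,
Nonlinearity 20 (2007), 1299--1312.

\end{thebibliography}

\end{document}
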